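\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}
\sloppy

\title{The Unavoidable Decrease of the Probability of Correct Selection in Constrained Multi-armed Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study how far the probability of playing an optimal feasible arm can be improved in the constrained multi-armed bandit problem with $K\geq 2$ arms, rewards and costs in $[0,1]$, and a cost threshold in $(0,1)$.
First, no strategy can be improved uniformly over the instances, even with more samples. If one strategy at one time is at least as good on every instance as another strategy at another time, then the two select arms with the same distribution. In particular, no asymptotically optimal strategy has a nondecreasing probability of correct selection on every instance.
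Second, we find exactly how much this probability has to decrease. Over the strategies that are asymptotically optimal on every instance, the infimum of the worst-case sum of its decreases over time is $\max_{1\leq m<K} m\sum_{i=m+1}^{K}1/i = K/e+O(1)$. The infimum is only $1/K$ if we exclude the instances that have both tied expected rewards and an expected cost equal to the threshold.
A self-tuning variant of the $\epsilon_t$-greedy strategy comes arbitrarily close to the first value, and it has a finite-time error bound of order $1/t$ on every instance, including the degenerate ones.
\end{abstract}

\section{Introduction}

A player faces a set $A=\{1,\dots,K\}$ of $K\geq 2$ arms and plays one of them at each time $t=1,2,\dots$ A play of $a$ returns a reward and a cost, drawn from two unknown distributions on $[0,1]$ with expectations $\mu_a$ and $C_a$. All draws are independent. We call the list $\nu$ of these $2K$ distributions an \emph{instance}, and a \emph{Bernoulli instance} if all of them are Bernoulli. A threshold $C\in(0,1)$ is known, and an instance is required to have a nonempty feasible set $A_f:=\{a \mid C_a\leq C\}$. With $\mu^*:=\max_{a\in A_f}\mu_a$, the \emph{optimal} arms are those in $A_f^*:=\{a\in A_f \mid \mu_a=\mu^*\}$. This is the constrained multi-armed bandit (CMAB) problem of Chang~\cite{chang}. The arms in $B:=\{a \mid \mu_a>\mu^*\}$ are necessarily infeasible, and we call them \emph{deceivers}, following~\cite{kagrecha}.

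A \emph{strategy} $\pi$ draws the arm $I_t^\pi$ of time $t$ from a distribution that depends measurably on the earlier plays, rewards, and costs. Its \emph{probability of correct selection} is
\[
P_t^\pi(\nu):=\Pr\{I_t^\pi\in A_f^*\}.
\]
As in~\cite{chang}, where the notion is traced to Robbins~\cite{robbins}, $\pi$ is \emph{asymptotically optimal} on $\nu$ if $P_t^\pi(\nu)\to 1$.

Chang extended the $\epsilon_t$-greedy strategy of Auer \emph{et al.}~\cite{auer} to this model. The analysis involves the two quantities
\[
\eta:=\min_{a}|C_a-C|,\qquad \rho:=\min_{a\neq a'}|\mu_a-\mu_{a'}|.
\]
We call an instance \emph{regular} if $\eta>0$ and $\rho>0$; it then has exactly one optimal arm. On regular instances the finite-time bound in~\cite{chang} yields asymptotic optimality, with an error of order $1/t$ when $\epsilon_t=\min\{1,k/t\}$ and $k$ is tuned to the instance. A finite-time description that also covers $\eta=0$ and $\rho=0$ is left open there. (The concluding remark of~\cite{chang} argues that the asymptotic optimality persists in these cases. We do not rely on this, since an average cost that converges to $C$ need not stay below $C$.) The later papers~\cite{chang2,chang3} deal with the degenerate cases by introducing tolerances.

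Two kinds of improvement are natural to ask for. One is a strategy whose probability of correct selection is at least as large on every instance and larger on some. The other is a strategy that covers the degenerate instances and still approaches the limit steadily. We show that the first does not exist, and we determine exactly how closely the second can be approached.

For the first question, Theorem~\ref{thm:rigid} says that no strategy dominates another, even if only regular instances are compared and the two are given different numbers of plays. For the second, define the \emph{total decrease}
\[
D^\pi(\nu):=\sum_{t=1}^{\infty}\bigl(P_t^\pi(\nu)-P_{t+1}^\pi(\nu)\bigr)^+,
\]
where $x^+=\max\{x,0\}$, and let
\[
h(m,b):=\sum_{i=1}^{b}\frac{m}{m+i}.
\]
If $\pi$ is asymptotically optimal on every instance, then the supremum of $D^\pi$ over the instances with $m$ optimal arms and $b$ deceivers is at least $h(m,b)$ (Theorem~\ref{thm:lower}). For every $\gamma\in(0,1)$, a single strategy has total decrease at most $h(m,b)+\gamma$ for all $m$ and $b$, together with an error bound of order $1/t$ that involves neither $\eta$ nor $\rho$ (Theorem~\ref{thm:upper}). The worst case over $m$ and $b$ is $K/e+O(1)$. It falls to $1/K$ once the instances with $\eta=\rho=0$ are excluded (Corollary~\ref{cor:classes}). This gives a precise sense in which covering the two degenerate cases \emph{together} is difficult.

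These statements concern individual times, which expected regret does not describe. Kagrecha \emph{et al.}~\cite{kagrecha} and Chen \emph{et al.}~\cite{chen} give logarithmic bounds on the expected number of wrong plays in constrained bandits. Our error bound uses the same gaps as~\cite{chen}, but it holds at every time rather than after summing over time. Our lower bound applies to every strategy whose regret in the sense of~\cite{chen} is sublinear on all instances.

The closest ideas come from outside the bandit literature. Kelly and Mayo-Wilson~\cite{kelly} introduced ``retractions in chance," the summed decreases of the probabilities of all possible answers, right or wrong. They bound these from below by ever smaller perturbations of the parameter, and we borrow that device. Genin~\cite{genin} studies ``progressive" methods, whose probability of giving the right answer never drops by much. In~\cite{kelly} each parameter has one right answer. Here tied arms let the strategy hedge, and finding the best hedge is what produces $h(m,b)$. The algebraic fact behind Theorem~\ref{thm:rigid} is a $K$-decision relative of two classical facts about a quadrant: Lehmann's nonexistence of nontrivial unbiased tests~\cite{lehmann}, and the impossibility of describing a quadrant by the sign of one polynomial, used by Minsky and Papert~\cite{minsky}. In ranking and selection, the probability of correct selection is known to be non-monotone for particular rules~\cite{peng}. In classification, Bousquet \emph{et al.}~\cite{bousquet} show that every learner can be made monotone while keeping its consistency. Our results exclude such a transformation for correct selection in CMAB.

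\section{Lower Bounds}
\label{sec:lower}

We begin with the comparison of two arbitrary strategies.

\begin{thm}
\label{thm:rigid}
Let $\mathcal{N}$ be either the class of all instances or the class of Bernoulli instances. Let $\pi,\pi'$ be strategies and let $s,t\geq 1$. If
\[
P_t^{\pi}(\nu)\geq P_s^{\pi'}(\nu)\quad\mbox{for every regular }\nu\in\mathcal{N},
\]
then $I_t^{\pi}$ and $I_s^{\pi'}$ have the same distribution under every $\nu\in\mathcal{N}$.
\end{thm}
\vspace{0.3cm}

For example, let $\pi'$ be the constrained $\epsilon_t$-greedy strategy with any sequence $\{\epsilon_t\}$. A strategy that does better than $\pi'$ on some instance does worse on some regular instance, however large $t$ is compared with $s$.

This is an effect of the constraint. Consider Bernoulli instances in which all arms are feasible. Play a uniformly chosen arm, repeat it if the reward is one, and otherwise choose uniformly again. The second play is $a$ with probability $(1+\mu_a-\bar\mu)/K$, where $\bar\mu$ is the average of the $K$ expected rewards. This beats uniform selection whenever the optimal arm is unique.

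The proof rests on the following lemma. Regularity and the optimal arm depend only on the vector $\theta=(\mu_1,\dots,\mu_K,C_1,\dots,C_K)$, so we apply these terms to $\theta$ as well. Let $\theta_0:=(\frac12,\dots,\frac12,C,\dots,C)$.

\begin{lem}
\label{lem:poly}
Let $f_1,\dots,f_K$ be real polynomials in $\theta$ whose sum is identically zero. Suppose that for every regular $\theta$ in some neighborhood of $\theta_0$, the optimal arm $a$ of $\theta$ satisfies $f_a(\theta)\geq 0$. Then every $f_a$ is identically zero.
\end{lem}

\begin{IEEEproof}
Use the affine coordinates
\[
z_a=C-C_a\ \ (1\leq a\leq K),\qquad z_{K+1}=\mu_1-\tfrac12,\qquad z_{K+a}=\mu_a-\mu_1\ \ (2\leq a\leq K).
\]
Fix an integer $d\geq 2$ larger than the degree of every $f_a$. For $\sigma\in\{-1,1\}^{2K}$ and small $x>0$, consider the point with $z_i=\sigma_i x^{d^i}$. Arm $a$ is feasible there if and only if $\sigma_a=1$, and $\eta>0$. The numbers $0,z_{K+2},\dots,z_{2K}$ have distinct absolute values, so $\rho>0$. The order of the expected rewards depends only on $\sigma_{K+2},\dots,\sigma_{2K}$, and changing all of these signs reverses it. Let $\Sigma_a$ be the set of $\sigma$ for which $a$ is the optimal arm. This set is nonempty and does not depend on $x$.

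Suppose that some $f_a$ is not zero. At our point a monomial $z^\alpha$ equals $\sigma^\alpha x^{w(\alpha)}$, where $w(\alpha)=\sum_i\alpha_i d^i$. Distinct monomials of degree less than $d$ have distinct values of $w$. Among the monomials that occur in at least one $f_a$, let $z^\alpha$ have the least $w$, and let $c_a$ be its coefficient in $f_a$. Dividing the assumed inequality by $x^{w(\alpha)}$ and letting $x\to 0$ gives
\begin{equation}
\label{eq:sign}
c_a\sigma^\alpha\geq 0\quad\mbox{for all }a\in A\mbox{ and }\sigma\in\Sigma_a.
\end{equation}

Fix $a$ with $c_a\neq 0$. By (\ref{eq:sign}), $\sigma^\alpha$ is constant on $\Sigma_a$. If $a$ is the only feasible arm, then it is optimal whatever the last $K$ signs are. Hence $\alpha_i$ is even for $i>K$. Next let $a'\neq a$. Choose the last $K$ signs so that $\mu_a>\mu_{a'}$, make $a$ feasible, and make all arms other than $a$ and $a'$ infeasible. Then $a$ is optimal for both values of $\sigma_{a'}$, so $\alpha_{a'}$ is even. Thus $\alpha_a$ is the only entry of $\alpha$ that can be odd.

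Because $\sum_a c_a=0$, at least two arms have $c_a\neq 0$. So every entry of $\alpha$ is even, and (\ref{eq:sign}) says that $c_a\geq 0$ for all $a$. This is impossible for numbers that sum to zero and are not all zero.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rigid}]
Put $f_a:=\Pr\{I_t^\pi=a\}-\Pr\{I_s^{\pi'}=a\}$, so that $\sum_a f_a=0$. The probability $\Pr\{I_t^\pi=a\}$ is a finite sum over the possible sequences of the first $t-1$ arms. Each term is the integral of a fixed bounded function against a product of $2(t-1)$ reward and cost distributions. On Bernoulli instances it is therefore a polynomial in $\theta$ of degree at most $2(t-1)$. The same reasoning applies to $\pi'$, and Lemma~\ref{lem:poly} settles the Bernoulli case.

For the class of all instances, fix $\nu$ with reward distributions $F_a$ and cost distributions $G_a$. Replace them by
\[
\lambda F_a+(1-\lambda)\mathrm{Ber}(p_a)\quad\mbox{and}\quad \lambda G_a+(1-\lambda)\mathrm{Ber}(q_a).
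\]
By the same expansion, $f_a$ is a polynomial in $(\lambda,p,q)$. For fixed $0\leq\lambda<\min\{C,1-C\}$, the map $(p,q)\mapsto\theta$ is an affine bijection, and the image of $(0,1)^{2K}$ contains $\theta_0$. Lemma~\ref{lem:poly} shows that $f_a(\lambda,\cdot,\cdot)$ vanishes identically for each such $\lambda$. Hence $f_a$ is the zero polynomial, and $\lambda=1$ gives the claim for $\nu$.
\end{IEEEproof}

\begin{cor}
\label{cor:rigid}
(a) If $P_t^\pi>1/K$ on some regular instance, then $P_t^\pi<1/K$ on another regular instance.

(b) If $\pi$ is asymptotically optimal on every regular instance, then $D^\pi>0$ on some regular instance.

(c) For every $T$ there is a finitely supported prior on regular Bernoulli instances under which the average of $P_t^\pi$ is exactly $1/K$, for every strategy $\pi$ and every $t\leq T$.
\end{cor}

\begin{IEEEproof}
For (a), compare $\pi$ with uniform selection. For (b), suppose that $D^\pi=0$ on all regular instances. Comparing consecutive times shows that every $I_t^\pi$ has the distribution of $I_1^\pi$, which does not depend on the instance. This contradicts the asymptotic optimality.

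For (c), let $\mathcal{V}$ be the finite-dimensional space of $K$-tuples $f$ of polynomials in $\theta$ that have degree at most $2T$ and sum to zero. A regular Bernoulli instance $\nu$ with expectations $\theta$ and optimal arm $a$ defines the linear functional $e_\nu(f)=f_a(\theta)$. If zero were not in the convex hull of these functionals, a separating hyperplane would give a nonzero $f\in\mathcal{V}$ with $e_\nu(f)\geq 0$ for all such $\nu$, contrary to Lemma~\ref{lem:poly}. So some finite convex combination of the $e_\nu$ is zero. Apply it to $f_a=\Pr\{I_t^\pi=a\}-1/K$.
\end{IEEEproof}

Part (b) does not say that the decrease is large. It becomes large when the strategy also has to succeed on the degenerate instances.

\begin{thm}
\label{thm:lower}
Suppose that $\limsup_{t\to\infty}P_t^\pi(\nu)=1$ for every Bernoulli instance $\nu$. Let $m,b\geq 1$ with $m+b\leq K$, let $\gamma>0$, and let $t_0\geq 0$. Then there are a Bernoulli instance $\nu$ with exactly $m$ optimal arms and $b$ deceivers, and times $t_0<s_1<t_1<\dots<s_b<t_b$, such that
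\[
\sum_{i=1}^{b}P_{s_i}^\pi(\nu)\geq h(m,b)-\gamma\qquad\mbox{and}\qquad\sum_{i=1}^{b}P_{t_i}^\pi(\nu)\leq\gamma.
\]
In particular, $D^\pi(\nu)\geq h(m,b)-2\gamma$. The instance has $\eta>0$, and it is regular if $m=1$.
\end{thm}
\vspace{0.3cm}

Since $t_0$ is arbitrary, no fixed initial period of exploration removes the effect. With $m=1$ and $b=K-1$ the bound is $\sum_{i=2}^K 1/i=\ln K+O(1)$, and it is approached on regular instances. Covering the degenerate cases thus has a cost on the instances that were already covered.

The hypothesis also follows from a finite-time bound that is free of $\eta$ and $\rho$, even one stated only for regular instances. Indeed, suppose that for each $\tau>0$ the probability of $\{C_{I_t^\pi}\leq C+\tau,\ \mu_{I_t^\pi}\geq\mu^*-\tau\}$ tends to one uniformly over the regular Bernoulli instances. Any Bernoulli instance $\nu$ is a limit of regular ones with the same feasible set. If $\tau$ is small and such an instance is close to $\nu$, only optimal arms of $\nu$ satisfy the two inequalities. Since the distribution of $I_t^\pi$ is continuous in $\theta$, we get $P_t^\pi(\nu)\to 1$.

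The proof combines nested perturbations, as in~\cite[Proposition 2]{kelly}, with a harmonic averaging argument of the kind familiar from cup games~\cite{dietz}.

\begin{IEEEproof}
Fix a small $\beta\in(0,\min\{C,1-C\})$. Changing one Bernoulli parameter by at most $\beta/n$ changes the probability of any event about $I_n^\pi$ by at most $\beta$. This is because the two runs can be coupled so that, while they agree, the next observations differ with probability at most $\beta/n$.

Start with a set $S_0$ of $m+b$ arms having $(\mu_a,C_a)=(\frac12,C)$. Give the other arms expected cost one and distinct expected rewards below $\frac12$. We modify this instance in stages $i=1,\dots,b$. At the start of stage $i$, the arms of a set $S_{i-1}$ of size $m+b-i+1$ have expectations $(\frac12,C)$ and all other arms are infeasible. The stage has three steps.
\begin{itemize}
\item[1)] The optimal set is $S_{i-1}$. Choose $s_i>t_{i-1}$ such that the distribution $p_i$ of $I_{s_i}^\pi$ under the current instance has $p_i(S_{i-1})\geq 1-\beta$.
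\item[2)] Let $a_i$ minimize $w_i(a):=p_1(a)+\dots+p_i(a)$ over $S_{i-1}$, and raise $\mu_{a_i}$ by $\beta/s_i$. Now $a_i$ is the only optimal arm. Choose $t_i>s_i$ with $\Pr\{I_{t_i}^\pi=a_i\}\geq 1-\beta$ under the new instance.
\item[3)] Raise $C_{a_i}$ by $\beta/t_i$, which makes $a_i$ infeasible, and put $S_i=S_{i-1}\setminus\{a_i\}$.
\end{itemize}
Finally, lower the expected cost of each arm in $S_b$ by $\beta/t_b$, and call the result $\nu$. Its optimal set is $S_b$, its deceivers are $a_1,\dots,a_b$, and $\eta>0$. The $s_i$ are distinct, so $\rho>0$ if $m=1$.

Let $v_i$ be the average of $w_i$ over $S_i$, with $v_0=0$. The average of $w_i$ over $S_{i-1}$ is at least $v_{i-1}+(1-\beta)/|S_{i-1}|$, and removing a minimizer does not lower an average. Hence $v_i\geq v_{i-1}+(1-\beta)/(m+b-i+1)$, and
\[
\sum_{i=1}^b p_i(S_b)=m v_b\geq(1-\beta)h(m,b).
\]
There are $2b+m\leq 2K$ modifications in all. Each one made after a time $n$ was chosen has size at most $\beta/n$. Therefore
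\[
P_{s_i}^\pi(\nu)\geq p_i(S_b)-2K\beta,\qquad P_{t_i}^\pi(\nu)\leq\beta+2K\beta,
\]
where the second inequality uses $a_i\notin S_b$. A sufficiently small $\beta$ gives the two stated bounds. The bound on $D^\pi$ follows because the intervals $[s_i,t_i]$ are disjoint.
\end{IEEEproof}

On a single instance, the probability of correct selection can be made to fall from nearly one to nearly zero a number of times that is linear in $K$.

\begin{cor}
\label{cor:swings}
Let $\pi$ be as in Theorem~\ref{thm:lower}, let $\xi\in(0,1)$, and suppose that $n:=\lfloor\xi K/4\rfloor\geq 1$. Then there are a Bernoulli instance $\nu$ and times $s_1<t_1<\dots<s_n<t_n$ with $P_{s_i}^\pi(\nu)\geq 1-\xi$ and $P_{t_i}^\pi(\nu)\leq\xi$ for all $i$.
\end{cor}

\begin{IEEEproof}
Apply Theorem~\ref{thm:lower} with $b=2n$, $m=K-b$, and $\gamma<\xi$. Then
\[
\sum_{i=1}^{b}\bigl(1-P_{s_i}^\pi(\nu)\bigr)\leq\sum_{i=1}^{b}\frac{i}{m+i}+\gamma\leq\frac{b^2}{K}+\gamma<(n+1)\xi.
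\]
So at most $n$ of the $2n$ terms on the left exceed $\xi$. Keep $n$ of the other pairs $(s_i,t_i)$.
\end{IEEEproof}

\section{Algorithm}
\label{sec:algo}

We now construct a strategy that matches Theorem~\ref{thm:lower}. It differs from the constrained $\epsilon_t$-greedy strategy in two ways. Its greedy step selects uniformly from a set $S$ of arms that appear to be tied. Also, the constant $k$ in $\epsilon_t=k/t$ is replaced by a number $k_j$ whose index $j$ moves up or down according to the data, in the spirit of the backtracking used in noisy search~\cite{feige}.

The only parameter is $\gamma\in(0,1)$. Put $\Lambda:=\lceil 15+\ln(K/\gamma)\rceil$ and, for $j\geq 1$,
\[
r_j:=2^{-j},\qquad k_j:=K\Lambda j4^j,\qquad n_j:=\lceil 4/\gamma\rceil j^2k_j.
\]
Time is divided into consecutive blocks of lengths $n_1,n_2,\dots$ In block $\ell$ the index $j$ satisfies $1\leq j\leq\ell$, and we call the block \emph{full} if $j=\ell$.

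\vspace{0.3cm}
\noindent\textbf{The clustered $\epsilon_t$-greedy strategy}
\begin{itemize}
\item[1.] \textbf{Initialization:} Set $S=A$ and $j=1$.
\item[2.] \textbf{Loop} over $\ell=1,2,\dots$:
\begin{itemize}
\item[2.1] \textbf{Play.} Make $n_\ell$ independent selections. Each is uniform over $A$ with probability $k_j/n_\ell$, and uniform over $S$ otherwise. Let $\bar X_a$ and $\bar Y_a$ be the average reward and the average cost of $a$ in this block alone (zero if $a$ was not played).
\item[2.2] \textbf{If the block is full, rebuild $S$.} Let $F=\{a \mid \bar Y_a\leq C+6r_\ell\}$. List all $K$ arms in increasing order of $\bar X_a$, and cut the list wherever two neighbors differ by more than $6r_\ell$. Call the pieces \emph{clusters}. Set $S$ to the intersection of $F$ with the highest cluster that meets $F$ (or to $A$ if $F=\emptyset$), and set $j\leftarrow\max\{1,\ell-1\}$.
\item[2.3] \textbf{If the block is not full, keep $S$ and update $j$.} Say that $a$ is \emph{rejected at radius $r$} if
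\[
\bar Y_a>C+r\quad\mbox{or}\quad\bar X_a<\max_{a'\in S}\bar X_{a'}-2r.
\]
Use the first of the following cases that applies.\\
\emph{Alarm:} some arm in $S$ is rejected at radius $r_\ell$. Set $j\leftarrow\ell+1$.\\
\emph{Pass:} every arm outside $S$ is rejected at radius $r_j$. Set $j\leftarrow\max\{1,j-1\}$.\\
\emph{Fail:} otherwise. Set $j\leftarrow j+2$.
\end{itemize}
\end{itemize}

\section{Convergence}
\label{sec:conv}

Define the gap of an instance by
\[
\Delta:=\min_{a\notin A_f^*}\max\{\mu^*-\mu_a,\ C_a-C\},
\]
with $\Delta:=1$ if all arms are optimal. Unlike $\eta$ and $\rho$, it is positive on every instance. Let $L:=\lceil\log_2(8K/\Delta)\rceil$, so that $L\geq 4$ and $\Delta\geq 8Kr_\ell$ for $\ell\geq L$.

\begin{thm}
\label{thm:upper}
Let $\pi$ be the clustered $\epsilon_t$-greedy strategy with parameter $\gamma\in(0,1)$. On every instance $\nu$, with $m=|A_f^*|$ and $b=|B|$,
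\begin{equation}
\label{eq:dec}
D^\pi(\nu)\leq h(m,b)+\gamma,
\end{equation}
and for all $t\geq 1$,
\begin{equation}
\label{eq:rate}
P_t^\pi(\nu)\geq 1-\frac{172\,n_L}{t},\qquad\mbox{where}\quad n_L\leq\frac{1280\,K^3\Lambda L^3}{\gamma\Delta^2}.
\end{equation}
\end{thm}
\vspace{0.3cm}

The strategy is not given $m$, $b$, or $\Delta$. Inequality (\ref{eq:rate}) is a finite-time bound for exact optimality that remains useful when $\eta=0$, when $\rho=0$, and when both hold. Its order in $t$ cannot be improved: an error of $o(1/t)$ on all instances would give $o(\ln T)$ expected wrong plays up to time $T$, which the bound of Lai and Robbins~\cite{lai} excludes already when all arms are feasible. So the least total decrease can be approached without changing the order of convergence.

\begin{IEEEproof}
\emph{Step 1: Accuracy.} Call block $\ell$, played with the state $(S,j)$, \emph{accurate} if the following two requirements hold. First, both averages of every arm are within $r_j$ of their expectations. Second, both averages of every arm in $S$ are within $r_\ell$ of their expectations. For a full block the first requirement implies the second.

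Condition on the history before the block. An arm with selection probability $p$ is played a binomial number $N$ of times, and the selections do not depend on the observations in the block. Hoeffding's inequality~\cite{hoeff} says that an average of $N$ independent variables in $[0,1]$ deviates from its expectation by more than $r$ with probability at most $2e^{-2Nr^2}$. This bound is trivially valid for $N=0$. For $r\leq\frac12$, averaging it over $N$ gives
\[
2\bigl(1-p(1-e^{-2r^2})\bigr)^{n_\ell}\leq 2e^{-n_\ell pr^2}.
\]
Every arm has $n_\ell p\geq k_j/K$, and every arm in $S$ has $n_\ell p\geq n_\ell/K\geq k_\ell/K$. The two requirements therefore fail with conditional probabilities at most $\delta_j$ and $\delta_\ell$, respectively, where
\begin{equation}
\label{eq:delta}
\delta_i:=4Ke^{-\Lambda i}\leq\frac{\gamma}{2}\,8^{-i-5}.
\end{equation}
The inequality uses $e^{15}>8^7$.

\emph{Step 2: Accurate full blocks are nested.} Consider two accurate full blocks, and mark the quantities of the later one with a prime. Their radii satisfy $r'\leq r/2$.

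Every feasible arm belongs to $F$ and to $F'$. If $a\notin F$, then $C_a>C+5r$, so $\bar Y_a'>C+5r-r'\geq C+6r'$. Hence $A_f\subseteq F'\subseteq F$.

Across a cut of the earlier block, every expected reward on the upper side exceeds every one on the lower side by more than $4r$. The later averages then differ by more than $4r-2r'\geq 6r'$, so the same cut is made again. Thus the later clusters refine the earlier ones, and an arm in a higher cluster has a strictly larger expected reward. In particular, $A_f^*$ lies in a single cluster $Q$. The sets $R:=F\cap Q$ satisfy
\[
A_f^*\subseteq R'\subseteq R.
\]
The \emph{output} of the block, meaning the new set $S$, equals $R$ if no arm of $F$ lies above $Q$. Otherwise it is a nonempty subset of $B$. We regard the initial set $S=A$ as the output of an accurate full block number $0$ with $F=Q=A$; the inclusions above hold for it too.

\emph{Step 3: Proof of (\ref{eq:dec}).} Put $q(S):=|S\cap A_f^*|/|S|$. Suppose that $q$ decreases from the output of one accurate full block to that of the next. Since $q(R')\geq q(R)$, the first output is $R$, and in the second block some $a\in F'$ lies above $Q'$. This arm is a deceiver and belongs to $F$. In the first block it was not below $Q$, because $\mu_a>\mu^*$, and it was not above $Q$, because the output was $R$. Hence $a\in(R\cap B)\setminus R'$. The decrease is
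\[
\frac{m}{|R|}\leq\frac{m}{m+|R\cap B|},
\]
and $|R'\cap B|<|R\cap B|$. The integer $|R\cap B|$ starts at $b$ and never increases. So the decreases of $q$ along the outputs of the accurate full blocks sum to at most $h(m,b)$.

Inserting one more term into a sequence in $[0,1]$ adds at most one to the sum of its decreases. By (\ref{eq:delta}), the expected number of inaccurate full blocks is at most $\sum_\ell\delta_\ell\leq\gamma/10$. If $S_\ell$ is the set used in block $\ell$, it follows that
\[
E\sum_{\ell}\bigl(q(S_\ell)-q(S_{\ell+1})\bigr)^+\leq h(m,b)+\gamma/10.
\]
Let $u_\ell$ be the probability that a given play in block $\ell$ is optimal, conditional on the history before the block. Then $P_t^\pi=E[u_\ell]$ for every $t$ in the block, and $|u_\ell-q(S_\ell)|\leq k_\ell/n_\ell\leq\gamma/(4\ell^2)$. The block boundaries are deterministic, so Jensen's inequality gives
\[
D^\pi(\nu)\leq E\sum_\ell(u_\ell-u_{\ell+1})^+\leq h(m,b)+\frac{\gamma}{10}+2\sum_{\ell}\frac{\gamma}{4\ell^2}\leq h(m,b)+\gamma.
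\]

\emph{Step 4: What an accurate block does.} Call $S$ \emph{correct} if $S=A_f^*$. Call it \emph{misleading} if it omits an optimal arm and contains no deceiver. Call it \emph{exposed} in all other cases. An accurate block $\ell$ has the following properties.
\begin{itemize}
\item[(a)] \emph{If it is full, its output is not misleading, and is correct when $\ell\geq L$.} The first claim is in Step 2. Let $\ell\geq L$. An arm with $C_a\geq C+\Delta$ is not in $F$. Any other non-optimal arm has $\mu_a\leq\mu^*-\Delta$. Its average reward is below that of each optimal arm by at least $\Delta-2r_\ell>6(K-1)r_\ell$, so it lies in a cluster below $Q$.
\item[(b)] \emph{If it is not full and $S$ is correct, there is no alarm, and there is a pass when $j\geq L$.} All average rewards in $S$ are within $r_\ell$ of $\mu^*$, and all average costs in $S$ are at most $C+r_\ell$. For $j\geq L$, every arm outside $S$ is rejected at radius $r_j$ because $\Delta>4r_j$.
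\item[(c)] \emph{If it is not full and $S$ is misleading, there is no pass.} Here $\max_{a\in S}\bar X_a\leq\mu^*+r_j$, so an optimal arm outside $S$ is not rejected at radius $r_j$.
\item[(d)] \emph{If it is not full, $S$ is exposed, and $\ell\geq L$, there is an alarm.} An arm of $S$ with $C_a\geq C+\Delta$ is rejected at radius $r_\ell$. If there is no such arm, then $S$ has no deceiver, and so it strictly contains $A_f^*$. It then has an arm with $\mu_a\leq\mu^*-\Delta$, which is rejected at radius $r_\ell$.
\end{itemize}

\emph{Step 5: Proof of (\ref{eq:rate}).} For the state $(S,j)$ at the start of block $\ell$, define
\[
H_\ell:=\begin{cases}
j & \mbox{if $S$ is correct},\\
3\ell-2j & \mbox{if $S$ is misleading},\\
\ell+2 & \mbox{if $S$ is exposed and } j<\ell,\\
\ell & \mbox{if $S$ is exposed and } j=\ell.
\end{cases}
\]
Note that $H_\ell=\ell$ for every full block. We claim that if block $\ell$ is accurate, then
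\begin{equation}
\label{eq:drift}
H_{\ell+1}\leq\max\{H_\ell-1,\ L+2\}.
\end{equation}
For a full block, (a) gives $H_{\ell+1}=\ell-1$ if $\ell\geq L$, and $H_{\ell+1}\leq\ell+3\leq L+2$ if $\ell<L$. For a block that is not full there are three cases.
\begin{itemize}
\item If $S$ is correct, (b) gives $H_{\ell+1}=j-1$ if $j\geq L$, and $H_{\ell+1}\leq j+2\leq L+1$ if $j<L$.
\item If $S$ is misleading, then by (c) the outcome is an alarm or a fail. An alarm gives $H_{\ell+1}=\ell+1\leq H_\ell-1$, and a fail gives $H_{\ell+1}=3(\ell+1)-2(j+2)=H_\ell-1$.
\item If $S$ is exposed, (d) gives $H_{\ell+1}=\ell+1=H_\ell-1$ if $\ell\geq L$. If $\ell<L$, then $H_{\ell+1}\leq\ell+3\leq L+2$.
\end{itemize}
This proves (\ref{eq:drift}).

Now consider an arbitrary block, accurate or not. The index $j$ never falls by more than one. Hence $H_{\ell+1}\leq H_\ell+5$ if the block is full or $S$ is not correct. If the block is not full and $S$ is correct, then $H_{\ell+1}\leq H_\ell+2$ unless there is an alarm. Such an alarm needs the second requirement of Step 1 to fail, so it has conditional probability at most $\delta_\ell$, and it gives $H_{\ell+1}=\ell+1$. With (\ref{eq:delta}) and (\ref{eq:drift}), the conditional expectation of $8^{H_{\ell+1}}$ given the history before block $\ell$ is at most
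\[
8^{H_\ell-1}+8^{L+2}+(\delta_j+\delta_\ell)8^{H_\ell+5}+\delta_\ell 8^{\ell+1}\leq\tfrac14\,8^{H_\ell}+8^{L+2}+1.
\]
Since $H_1=1$, induction yields $E[8^{H_\ell}]\leq 2\cdot 8^{L+2}$ for all $\ell$.

We have $1-u_\ell\leq n_{H_\ell}/n_\ell$. Indeed, if $S$ is correct then $1-u_\ell\leq k_j/n_\ell$ and $H_\ell=j$, and otherwise $H_\ell\geq\ell$. The ratio $n_{i+1}/n_i=4(1+1/i)^3$ is always at least $4$, and it is less than $8$ for $i\geq 4$. Thus $n_i\leq n_L(1+8^{i-L})$ for all $i$, which gives $E[n_{H_\ell}]\leq 129\,n_L$. Every $t$ in block $\ell$ satisfies $t\leq n_1+\dots+n_\ell\leq\frac43n_\ell$. Therefore
\[
1-P_t^\pi(\nu)\leq\frac{129\,n_L}{n_\ell}\leq\frac{172\,n_L}{t}.
\]
The bound on $n_L$ follows from $\lceil 4/\gamma\rceil\leq 5/\gamma$ and $2^L\leq 16K/\Delta$.
\end{IEEEproof}

We can now compare the costs of covering the different degenerate cases. For a class $\mathcal{N}$ of instances, let
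\[
V(\mathcal{N}):=\inf_{\pi}\ \sup_{\nu\in\mathcal{N}}D^\pi(\nu),
\]
where $\pi$ ranges over the strategies that are asymptotically optimal on every instance in $\mathcal{N}$.

\begin{cor}
\label{cor:classes}
(a) If $\mathcal{N}$ is the class of all instances, then
\[
V(\mathcal{N})=\max_{1\leq m<K}\ m\sum_{i=m+1}^{K}\frac1i,
\]
and this number lies between $K/e-2$ and $K/e$.

(b) If $\mathcal{N}=\{\rho>0\}$ or $\mathcal{N}=\{\eta>0\mbox{ or }\rho>0\}$, then $V(\mathcal{N})=1/K$.

(c) If $\mathcal{N}=\{\eta>0\}$ or $\mathcal{N}=\{\eta>0\mbox{ and }\rho>0\}$, then $V(\mathcal{N})=0$, and the infimum is not attained.
\end{cor}

\begin{IEEEproof}
The formula in (a) follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}, because $h(m,b)$ increases with $b$. Let $g(x)=x\ln(K/x)$. Comparison with an integral gives $g(m)-1\leq h(m,K-m)\leq g(m)\leq K/e$. Since $g(K/e)=K/e$ and $|g'|\leq 1$ on $[K/e,K]$, the choice $m=\lceil K/e\rceil$ gives the lower estimate.

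For the lower bound in (b), choose an arm $a$ with $\Pr\{I_1^\pi=a\}\geq 1/K$. Take a Bernoulli instance in which all expected costs equal $C$, the expected rewards are distinct, and $a$ has the second largest one. Let $a'$ be the optimal arm. For a small $\beta>0$, choose $t>1$ with $\Pr\{I_t^\pi=a'\}\geq 1-\beta$, and raise $C_{a'}$ by $\beta/t$. The new instance has $\rho>0$ and optimal arm $a$. On it $P_1^\pi\geq 1/K$, and $P_t^\pi\leq 2\beta$ by the coupling in the proof of Theorem~\ref{thm:lower}. The non-attainment in (c) is Corollary~\ref{cor:rigid}(b).

For the upper bounds in (b) and (c), modify the strategy so that $j=\ell$ in every block. Call a block \emph{cost-resolved} if $|\bar Y_a-C|>6r_\ell$ for all $a$, and \emph{reward-resolved} if all clusters are singletons. By the computations in Step 2, each property passes from an accurate block to all later accurate blocks. For (c), replace the output by $A$ unless the block is cost-resolved. For (b), replace it by $A$ unless the block has at least one of the two properties.

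For large $\ell$, an accurate block is cost-resolved if $\eta>0$ and reward-resolved if $\rho>0$. By property (a) of Step 4, each modified strategy is therefore asymptotically optimal on its classes.

An accurate cost-resolved block has $F=A_f$, so its output is $R$. If the first accurate block whose output is not replaced is cost-resolved, then the outputs of the accurate blocks are decreasing sets that contain $A_f^*$, and $q$ never decreases along them. The only other possibility arises in (b), when that block is reward-resolved. Then $m=1$ and $R=A_f^*$ from that block on. By Step 3, $q$ can decrease only at that block, and by at most $q(A)=1/K$. The remaining estimates of Step 3 bound the total decrease by $\gamma$ in (c) and by $1/K+\gamma$ in (b), and $\gamma$ is arbitrary.
\end{IEEEproof}

\section{Concluding Remark}

The two degenerate cases act in different ways. A tie in the rewards lets a very small change make one arm the only optimal one. A cost at the threshold lets a still smaller change disqualify that arm and restore the others. A strategy that has to handle both at once can be led through this cycle once for each deceiver, and uniform selection among the arms that appear to be tied holds the total decrease to the least possible value, up to an arbitrarily small amount.

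Some questions remain. Theorem~\ref{thm:rigid} uses instances with very small $\eta$ and $\rho$, and it does not estimate the loss that must accompany a given gain. We do not know whether the infima in parts (a) and (b) of Corollary~\ref{cor:classes} are attained. We have also not optimized the dependence of (\ref{eq:rate}) on $K$, $\gamma$, and $\Delta$, and we do not know whether its constant has to grow as $\gamma\to 0$.

\end{document}
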